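# A dimension-free comparison of error exponents between log-concave and normal categories with known covariance matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Two categories in $\mathbb R^k$ are assumed to have log-concave densities, of which only the mean vectors and the nonsingular covariance matrices are known. We prove that, in every dimension, the Chernoff information between them is at least $1/8$ of that between two normal categories with the same covariance matrices and a common mean. If the difference of the covariance matrices is semidefinite, the constant is $1/4$, which is best possible when the means are unrestricted. Consequently the minimax error exponent for classifying $n$ independent, identically distributed observations, as $n\to\infty$, is given within a factor of 12 by an explicit function of the means and covariance matrices. In an example this exponent is of order $k$, while the quadratic discriminant function guarantees at most order $\sqrt k$, and no procedure guarantees order $k$ unless $n$ is exponentially large in $k$.

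## 1. Introduction

Let $x_1,\dots,x_n\in\mathbb R^k$ be drawn independently from one of two distributions $F_1,F_2$. Their mean vectors $\mu_1,\mu_2$ and nonsingular covariance matrices $\Sigma_1,\Sigma_2$ are known. For a possibly randomized procedure $\phi$ and $F=(F_1,F_2)$, let $e(\phi,F)$ be the average of the two error probabilities. Put

$$\Delta=2\max_{d\ne0}\frac{d'(\mu_2-\mu_1)}{\sqrt{d'\Sigma_1d}+\sqrt{d'\Sigma_2d}}. \tag{1.1}$$

If nothing else is assumed and $n=1$, the minimax error is $\frac12(1+\Delta^2/4)^{-1}$ (Chernoff [8], Isii and Taga [15]). Nishi [21] showed that linear procedures come within a factor of 2 of this value. His hyperplane is also the minimax one for normal categories (Anderson and Bahadur [1]). For $n$ observations and $\Sigma_1=\Sigma_2$ he obtained the bound $(1+n\Delta^2/4)^{-1}$.

In this theory a difference between the covariance matrices is of no use by itself, since $\Delta=0$ whenever the means agree. For normal categories such a difference can make the error exponentially small in $k$. How much of normal theory survives without normality is an old question (see Lachenbruch et al. [18]). We answer it, at the level of error exponents, for log-concave densities. These include the normal densities and the uniform densities on convex bodies.

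Let $\mathcal L(\mu,\Sigma)$ be the class of log-concave distributions with mean $\mu$ and covariance matrix $\Sigma$, and let $\mathcal L=\mathcal L(\mu_1,\Sigma_1)\times\mathcal L(\mu_2,\Sigma_2)$. For a pair $F$ with densities $f_1,f_2$, define

$$D_t(F)=-\log\int f_1^{1-t}f_2^{\,t}\,dx,\qquad \operatorname{Ch}(F)=\sup_{0<t<1}D_t(F). \tag{1.2}$$

By Chernoff's theorem [7], the Bayes error $\inf_\phi e(\phi,F)$ is at most $\frac12e^{-n\operatorname{Ch}(F)}$, and the exponent is exact as $n\to\infty$.

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and put

$$g_t(w)=\log(1-t+te^{-w})+tw,\qquad \psi(x)=x-1-\log x.$$

For the pair $N(0,\Sigma_1),N(0,\Sigma_2)$, the quantities (1.2) are

$$D_t^N=\frac12\sum_jg_t(\log\lambda_j),\qquad \operatorname{Ch}^N=\sup_tD_t^N. \tag{1.3}$$

No normal pair with these covariance matrices has a smaller Chernoff information. Our main result (Theorems 2.1 and 2.2) is that every log-concave pair, whatever its means and dimension, satisfies

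$$\operatorname{Ch}(F)\ge\tfrac18\operatorname{Ch}^N,\qquad\text{and}\qquad \operatorname{Ch}(F)\ge\tfrac14\operatorname{Ch}^N\ \text{ if }\Sigma_2-\Sigma_1\text{ is semidefinite}. \tag{1.4}$$

The constant $1/4$ cannot be improved when the means are unrestricted. In the indefinite case the best constant lies between $1/8$ and $1/4$, and we have not determined it.

Section 3 takes the means into account. With

$$U=\operatorname{Ch}^N+4\psi(1+\Delta/2), \tag{1.5}$$

we obtain

$$\frac U{12}\le\lim_{n\to\infty}-\frac1n\log\inf_\phi\sup_{F\in\mathcal L}e(\phi,F)\le U. \tag{1.6}$$

The corresponding exponent for linear procedures based on the sample mean is exactly $\psi(1+\Delta/2)$. Section 4 treats $\mu_1=\mu_2$, $\Sigma_2=2\Sigma_1$. There it is shown that the quadratic discriminant function falls short of (1.6) by a factor of order at least $\sqrt k$, and that the limit is approached very slowly.

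To compare (1.4) with earlier work, take $\Sigma_2=(1+\varepsilon)\Sigma_1$ with $\varepsilon$ small and equal means.

- The variance bounds for quadratic forms of Chen and Klartag [6] and Letwin [19] give a Bayes error of order at most $1/(k\varepsilon^2)$ for one observation. Boedihardjo and Xie [3] apply concentration of quadratic forms to the separation of log-concave measures.
- The recently proved Kannan–Lovász–Simonovits conjecture (see [2]) gives order at most $\exp(-c\varepsilon\sqrt k)$.
- The slicing theorem [17] gives an exponent of order $k$, but only when the variance ratio exceeds a universal constant.

Inequality (1.4) gives the exponent $(1+O(\varepsilon))k\varepsilon^2/64$, for arbitrary means. As a bound valid for all means this is exact to first order.

The proof combines a transport inequality of Cordero-Erausquin [9], [10] with the Stein kernel of Klartag [16] and Fathi [14]. The essential input is the estimate for that kernel in the preprints [6] and [19], quoted below as Theorem A. Eldan and Klartag [13] had earlier used optimal transport to compare second moments of convex bodies.

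One half of our Lemma 2.3 says that it is costly to shrink the covariance matrix of a log-concave law. This is closely related to the small-ball deviation estimates of Brazitikos and Milman [4]. The other half says that it is costly to expand it, which is false for arbitrary changes of measure. We obtain it by applying the Stein kernel of the *target* law to the *inverse* transport map. Both halves then apply to the geometric mean of $f_1$ and $f_2$, because that mean is again log-concave.

## 2. Chernoff-type inequalities

We write $\operatorname{KL}(R\|P)$ for the Kullback–Leibler divergence. A law is called *regular* if its density is $e^{-V}$ on a bounded open convex set $\Omega$ and zero elsewhere, where $V$ is smooth and convex in a neighbourhood of $\overline\Omega$.

**THEOREM A** ([16]; [14], Th. 2.3; [6]; [19], Lemmas 2.2, 2.3 and Th. 2.5). *Let $X$ have a regular law with mean $\mu$ and covariance matrix $\Sigma$. There is a bounded continuous map $\tau$ from $\Omega$ to the positive definite matrices such that $\mathbb E\tau(X)=\Sigma$ and*

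$$\mathbb E[(X-\mu)u(X)]=\mathbb E[\tau(X)\nabla u(X)]\quad\text{for all smooth }u:\mathbb R^k\to\mathbb R, \tag{2.1}$$

$$\mathbb E\operatorname{tr}(B\tau B\tau)\le2\operatorname{tr}(B\Sigma B\Sigma)\quad\text{for all symmetric }B. \tag{2.2}$$

The sources state (2.2) for $\Sigma=I$. The general case follows because $L\tau L'$ has the required properties for $LX$.

For $x\ge0$ define

$$\omega(x)=\min_{h>0}\{\psi(h)+x/h\}. \tag{2.3}$$

This function is concave, $\omega(0)=0$, and the minimum is attained at the root $h\ge1$ of $h^2-h=x$.

**LEMMA 2.1.** *In the setting of Theorem A,*

(i) $\mathbb E\log\det(I+r\tau)\ge\frac12\log\det(I+2r\Sigma)$ *for all* $r\ge0$,

(ii) $\mathbb E\operatorname{tr}\omega(\tau)\ge\frac12\operatorname{tr}\omega(2\Sigma)$.

PROOF. (i) For $W$ positive definite and $B$ symmetric we have $W^{-1}\succeq2B-BWB$. Take $W=I+r\tau$ and $B=(I+2r\Sigma)^{-1}$. By (2.2),

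$$\begin{aligned}\mathbb E\operatorname{tr}(W^{-1}\tau)&\ge\mathbb E\{2\operatorname{tr}(B\tau)-\operatorname{tr}(B^2\tau)-r\operatorname{tr}(B\tau B\tau)\}\\&\ge2\operatorname{tr}(B\Sigma)-\operatorname{tr}\{B^2\Sigma(I+2r\Sigma)\}=\operatorname{tr}(B\Sigma).\end{aligned}$$

The two ends of this chain are the derivatives in $r$ of the two sides of (i). Both sides vanish at $r=0$.

(ii) From (2.3),

$$\omega'(x)=\frac1h=\frac2{1+\sqrt{1+4x}}=\int_0^4\frac{m(dr)}{1+rx},\qquad m(dr)=\frac1{2\pi}\sqrt{\frac{4-r}r}\,dr .$$

The last equality is the classical representation of the generating function of the Catalan numbers. Hence $\omega(x)=\int r^{-1}\log(1+rx)\,m(dr)$, and (ii) follows by integrating (i). q.e.d.

Let $P$ and $R$ be regular laws on the same set $\Omega$, with densities $p,\rho$ and kernels $\tau_P,\tau_R$. By the theorems of Brenier and Caffarelli [5], there is a smooth convex function $\varphi$ on $\Omega$ such that $T=\nabla\varphi$ is a diffeomorphism of $\Omega$ carrying $P$ to $R$. Its inverse is also the gradient of a convex function. Let $X\sim P$, $Y=T(X)$ and $H=\nabla^2\varphi(X)$, and put $c=\sum_j\operatorname{Cov}(X_j,Y_j)$.

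**LEMMA 2.2.**

$$\operatorname{KL}(R\|P)\ge\mathbb E\operatorname{tr}\psi(H), \tag{2.4}$$

$$c\ge\mathbb E\operatorname{tr}\{\tau_P(X)H\},\qquad c\ge\mathbb E\operatorname{tr}\{\tau_R(Y)H^{-1}\}. \tag{2.5}$$

PROOF. Inequality (2.4) is known [9], [10], and we include the short argument. For $0<r<1$, the map $T_r(x)=(1-r)x+rT(x)$ is injective from $\Omega$ into $\Omega$. Therefore $\int p(T_r)\det\nabla T_r\,dx\le1$. Jensen's inequality and the log-concavity of $p$ give

$$0\ge r\,\mathbb E\log\frac{p(Y)}{p(X)}+\mathbb E\log\det\{I+r(H-I)\}.$$

Since $p(X)=\rho(Y)\det H$, it follows that

$$\operatorname{KL}(R\|P)=\mathbb E\Big[\log\frac{p(X)}{p(Y)}-\log\det H\Big]\ge\mathbb E\Big[\frac1r\log\det\{I+r(H-I)\}-\log\det H\Big].$$

The last integrand is nonnegative and tends to $\operatorname{tr}\psi(H)$ as $r\to0$. Fatou's lemma gives (2.4).

Since $T$ is bounded, $\varphi$ extends to a Lipschitz convex function on $\mathbb R^k$. Let $\varphi_\epsilon$ be its mollifications. By (2.1),

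$$\mathbb E(X-\mathbb EX)'\nabla\varphi_\epsilon(X)=\mathbb E\operatorname{tr}\{\tau_P(X)\nabla^2\varphi_\epsilon(X)\}.$$

The left side tends to $c$. The integrand on the right is nonnegative and tends to $\operatorname{tr}\{\tau_P(X)H\}$. This gives the first part of (2.5), again by Fatou's lemma. The second part is the same statement for $T^{-1}$, whose derivative at $Y$ is $H^{-1}$. q.e.d.

**LEMMA 2.3.** *Let $P,R$ be regular on the same set, with covariance matrices $\Sigma_P,\Sigma_R$. Let $\sigma_j^2$ be the eigenvalues of $\Sigma_P^{-1}\Sigma_R$, with $\sigma_j>0$. Then*

$$\operatorname{KL}(R\|P)\ge\frac12\sum_{\sigma_j<1}\psi(\sigma_j)\qquad\text{and}\qquad\operatorname{KL}(R\|P)\ge\frac12\sum_{\sigma_j>1}\psi(\sigma_j). \tag{2.6}$$

PROOF. Let $a_1,\dots,a_k>0$ be arbitrary. The divergence is invariant under linear changes of variables, so we may assume $\Sigma_P=\operatorname{diag}(a_j)$ and $\Sigma_R=\operatorname{diag}(a_j\sigma_j^2)$. We construct $T$ in these coordinates. By the Cauchy–Schwarz inequality, $c\le\sum_ja_j\sigma_j$.

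For positive definite $W$ and $H$ we have $\operatorname{tr}(WH)-k-\log\det H\ge\log\det W$. With $W=I+\tau_P$, Lemmas 2.2 and 2.1 (i) give

$$\operatorname{KL}(R\|P)+\sum_ja_j\sigma_j\ge\mathbb E\log\det(I+\tau_P)\ge\frac12\sum_j\log(1+2a_j).$$

Take $a_j=(\sigma_j^{-1}-1)/2$ when $\sigma_j<1$, and let the other $a_j$ tend to zero. This yields the first inequality.

Next fix a sample point, and write $\tau=\tau_R(Y)$ in an orthonormal basis in which $H=\operatorname{diag}(h_i)$. Then

$$\operatorname{tr}\psi(H)+\operatorname{tr}(\tau H^{-1})=\sum_i\Big\{\psi(h_i)+\frac{\tau_{ii}}{h_i}\Big\}\ge\sum_i\omega(\tau_{ii})\ge\operatorname{tr}\omega(\tau).$$

The last step holds because $\omega$ is concave and the diagonal of $\tau$ is majorized by its eigenvalues. Lemmas 2.2 and 2.1 (ii) now give

$$\operatorname{KL}(R\|P)+\sum_ja_j\sigma_j\ge\frac12\sum_j\omega(2a_j\sigma_j^2).$$

When $\sigma_j>1$, choose $a_j$ so that $2a_j\sigma_j^2=\sigma_j^2-\sigma_j$. Then $\omega(2a_j\sigma_j^2)=\psi(\sigma_j)+\sigma_j-1$ and $a_j\sigma_j=(\sigma_j-1)/2$. Letting the other $a_j$ tend to zero yields the second inequality. q.e.d.

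We shall use the following identity, which is immediate from (1.2). If $D_t(F)<\infty$ and $R_t$ has density proportional to $f_1^{1-t}f_2^t$, then for every law $R$,

$$(1-t)\operatorname{KL}(R\|F_1)+t\operatorname{KL}(R\|F_2)=D_t(F)+\operatorname{KL}(R\|R_t). \tag{2.7}$$

**THEOREM 2.1.** *Let $F_1,F_2$ be log-concave with covariance matrices $\Sigma_1,\Sigma_2$ and arbitrary means. Let $J$ be either $\{j:\lambda_j>1\}$ or $\{j:\lambda_j<1\}$. Then, for $0<t<1$,*

$$D_t(F)\ge\frac12\sum_{j\in J}g_t\big(\tfrac12\log\lambda_j\big). \tag{2.8}$$

*Moreover,*

$$\operatorname{KL}(F_1\|F_2)\ge\frac12\sum_{j\in J}\psi(\lambda_j^{-1/2}). \tag{2.9}$$

Comparison with (1.3) shows that the right side of (2.8) is the normal value for the eigenvalues $\sqrt{\lambda_j}$, $j\in J$.

PROOF. Since $g_{1-t}(-w)=g_t(w)$, exchanging the categories reduces (2.8) to the case $J=\{j:\lambda_j>1\}$.

Convolve both laws with $N(0,\epsilon I)$ and condition them on a large ball. This approximates them, in $L^1$ and in their first two moments, by regular laws on a common set. The integral in (1.2) is continuous in $L^1$ by Hölder's inequality, and the right side of (2.8) is continuous in $\Sigma_1,\Sigma_2$. We may therefore assume that $F_1,F_2$ are regular on a common set. Then $R_t$ is regular on that set too.

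Let $\Gamma$ be the covariance matrix of $R_t$. Let $u_j$, $v_j$, $w_j$ be the logarithms of the singular values, in decreasing order, of

$$\Sigma_1^{-1/2}\Gamma^{1/2},\qquad\Gamma^{-1/2}\Sigma_2^{1/2},\qquad\Sigma_1^{-1/2}\Sigma_2^{1/2},$$

respectively. Thus $w_j=\frac12\log\lambda_j$. Write $x^+=\max(x,0)$. Apply the second inequality of (2.6) to $(R_t,F_1)$ and the first to $(R_t,F_2)$. By (2.7),

$$D_t(F)\ge\frac12\sum_j\big\{(1-t)\psi(e^{u_j^+})+t\,\psi(e^{-v_j^+})\big\}. \tag{2.10}$$

For real $a,b$ and $w=a+b$, the inequality $ye^a-1-a\ge\log y$ gives

$$(1-t)\psi(e^a)+t\psi(e^{-b})=e^a(1-t+te^{-w})-1-a+tw\ge g_t(w). \tag{2.11}$$

The third matrix above is the product of the first two. By Horn's theorem ([20], 9.H.1), the vector $(w_j)$ is therefore majorized by $(u_j+v_j)$. The function $g_t$ is convex with $g_t(0)=g_t'(0)=0$, so $w\mapsto g_t(w^+)$ is convex and nondecreasing. Consequently

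$$\sum_jg_t(w_j^+)\le\sum_jg_t\big((u_j+v_j)^+\big)\le\sum_jg_t(u_j^++v_j^+).$$

Together with (2.10) and (2.11), this proves (2.8).

Finally, Jensen's inequality gives $D_t(F)\le t\operatorname{KL}(F_1\|F_2)$, and $g_t(w)/t\to\psi(e^{-w})$ as $t\to0$. This proves (2.9). q.e.d.

**THEOREM 2.2.** (i) *Every log-concave pair with covariance matrices $\Sigma_1,\Sigma_2$ satisfies* (1.4).

(ii) *Suppose $\max_j|\log\lambda_j|\le\varepsilon$, with $\varepsilon$ below a universal constant. There is a log-concave pair with these covariance matrices, and suitable means, such that*

$$\operatorname{Ch}(F)\le\big(\tfrac14+O(\varepsilon)\big)\operatorname{Ch}^N ,$$

*where the $O$-term is uniform in $k$.*

PROOF. (i) Fix $t$, put $\ell=\log\{t/(1-t)\}$, and define $s\in(0,1)$ by $\log\{s/(1-s)\}=\ell/2$. Direct differentiation gives

$$\frac{d^2}{dw^2}\,g_t(2w)=\cosh^{-2}\frac{\ell-2w}2\le\cosh^{-2}\frac{\ell-2w}4=\frac{d^2}{dw^2}\,4g_s(w).$$

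Both $g_t(2w)$ and $4g_s(w)$ vanish at $0$ together with their first derivatives. Hence $g_s(w)\ge g_t(2w)/4$ for all $w$, and

$$\frac12\sum_{j=1}^kg_s\big(\tfrac12\log\lambda_j\big)\ge\frac14D_t^N .$$

If $\Sigma_2-\Sigma_1$ is semidefinite, one of the two sets $J$ carries the whole sum on the left. In general one of them carries at least half of it. Apply (2.8) at $s$ and take the supremum over $t$.

(ii) Let $Y$ be standard exponential, with density $p_0$. For $0\le\theta\le1$, put

$$\Lambda(\theta)=\log\mathbb Ee^{-\theta(Y-1)^2},\qquad p_\theta(y)=p_0(y)e^{-\theta(y-1)^2-\Lambda(\theta)}.$$

Each $p_\theta$ is log-concave, and $\Lambda$ is smooth with $\Lambda'(0)=-1$ and $\Lambda''(0)=8$. The mean of $p_\theta$ is $1+O(\theta)$, so its variance is

$$\lambda=-\Lambda'(\theta)+O(\theta^2)=1-8\theta+O(\theta^2).$$

Uniformly in $t$,

$$D_t(p_0,p_\theta)=t\Lambda(\theta)-\Lambda(t\theta)=4t(1-t)\theta^2+O(\theta^3)\le(1+O(\theta))\frac{(\log\lambda)^2}{64}.$$

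After exchanging the two laws if necessary, such a pair realizes any variance ratio near 1. Take one pair for each $\lambda_j$, form the products, and apply a linear map to obtain $\Sigma_1,\Sigma_2$. Since $D_t$ is additive over products, $\operatorname{Ch}(F)\le(1+O(\varepsilon))\sum_j(\log\lambda_j)^2/64$. On the other hand,

$$\operatorname{Ch}^N\ge D^N_{1/2}=\frac12\sum_j\log\cosh\big(\tfrac12\log\lambda_j\big)=(1+O(\varepsilon))\sum_j\frac{(\log\lambda_j)^2}{16}.\qquad\text{q.e.d.}$$

*Remark.* Suppose $\Sigma_2-\Sigma_1$ is semidefinite and all $\lambda_j$ are close to 1. The two parts of the theorem then identify the least Chernoff information over all log-concave pairs with these covariance matrices as $(\frac14+O(\varepsilon))\operatorname{Ch}^N$, in every dimension. The loss relative to normal theory is thus a factor of four.

## 3. The minimax error exponent

Throughout this section $S=\Delta/2$ and $\delta=\mu_2-\mu_1$. We begin with linear procedures. The next lemma is a standard sign-change argument (cf. Eitan [12]).

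**LEMMA 3.1.** *If $Z$ is a real log-concave variable with mean $0$ and variance $1$, then $\mathbb Ee^{\theta Z}\le e^{-\theta}/(1-\theta)$ for $0\le\theta<1$.*

PROOF. Let $f$ be the density of $Z$, and let $f_0(z)=e^{-z-1}$ for $z>-1$ and $f_0(z)=0$ otherwise. The function $f-f_0$ is orthogonal to all quadratic polynomials, so it has at least three sign changes unless it vanishes.

On $(-1,\infty)$ the function $\log(f/f_0)$ is concave. Hence the signs of $f-f_0$ are $+,-,+,-$, with changes at points $z_1=-1<z_2<z_3$. Let $q$ be the quadratic that interpolates $e^{\theta z}$ at these points. For $\theta>0$ the signs of $e^{\theta z}-q(z)$ are $-,+,-,+$. Therefore $\int e^{\theta z}(f-f_0)=\int(e^{\theta z}-q)(f-f_0)\le0$. q.e.d.

**THEOREM 3.1.** *Let $\phi^L$ range over the procedures that choose the first category when $d'\bar x\le\theta$, where $d\neq0$ and $\bar x$ is the sample mean. Then*

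$$\inf_{\phi^L}\sup_{F\in\mathcal L}e(\phi^L,F)\le e^{-n\psi(1+S)},$$

*and the exponent is exact as $n\to\infty$.*

PROOF. Consider the standardized distances

$$\frac{\theta-d'\mu_1}{\sqrt{d'\Sigma_1d}},\qquad\frac{d'\mu_2-\theta}{\sqrt{d'\Sigma_2d}}.$$

For Nishi's hyperplane ([21], (2.16), with $d$ attaining (1.1)), both equal $S$. Linear images of log-concave laws are log-concave. Lemma 3.1 with parameter $S/(1+S)$ and Markov's inequality therefore bound both errors by $\{(1+S)e^{-S}\}^n$.

For any other hyperplane, one of the two distances is at most $S$. Give that category a product law, in standardized coordinates, whose marginal in the direction of the boundary is a centered exponential. Its error is then at least the probability that the mean of $n$ standard exponential variables exceeds $1+S$. By Cramér's theorem this is $e^{-n\psi(1+S)-o(n)}$. q.e.d.

**LEMMA 3.2.** *Given $\mu,\Sigma$ and a vector $m$, there is $P\in\mathcal L(\mu,\Sigma)$ such that, for every positive definite $\Gamma$,*

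$$\operatorname{KL}(N(m,\Gamma)\|P)\le\operatorname{KL}(N(0,\Gamma)\|N(0,\Sigma))+\sqrt2\,|\Sigma^{-1/2}(m-\mu)|+1 .$$

PROOF. We may assume that $\mu=0$, $\Sigma=I$ and $m$ lies on the first axis. Let $P$ have independent coordinates, the first with density $2^{-1/2}e^{-\sqrt2|x|}$ and the others standard normal. For $X\sim N(m,\Gamma)$, the difference of the two divergences is

$$\sqrt2\,\mathbb E|X_1|-\tfrac12\Gamma_{11}-\tfrac12\log\pi\le\sqrt2|m|+\sqrt{2\Gamma_{11}}-\tfrac12\Gamma_{11}\le\sqrt2|m|+1.\qquad\text{q.e.d.}$$

**THEOREM 3.2.** *Let $E=\inf_{F\in\mathcal L}\operatorname{Ch}(F)$, and let $U$ be given by* (1.5). *Then*

$$\frac U{12}\le\max\Big\{\frac{\operatorname{Ch}^N}8,\ \psi(1+S)\Big\}\le E\le U. \tag{3.1}$$

*For every $n\ge1$, the largest Bayes error satisfies*

$$\tfrac14e^{-2nU}\le\sup_{F\in\mathcal L}\inf_\phi e(\phi,F)\le\tfrac12e^{-nU/12}. \tag{3.2}$$

PROOF. The lower bounds in (3.1) follow from Theorems 2.2 and 3.1 and Chernoff's theorem. For the upper bound we exhibit two pairs.

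For the normal pair in $\mathcal L$,

$$D_t=D_t^N+\frac12\,\delta'\Big(\frac{\Sigma_1}{1-t}+\frac{\Sigma_2}t\Big)^{-1}\delta\le\operatorname{Ch}^N+\frac{S^2}2 .$$

Here we used (1.1) and the inequality $a^2/(1-t)+b^2/t\ge(a+b)^2$.

For the second pair, put $z=(\Sigma_1+\Sigma_2)^{-1}\delta$ and $m=\mu_1+\Sigma_1z=\mu_2-\Sigma_2z$. Then

$$|\Sigma_i^{-1/2}(m-\mu_i)|^2=z'\Sigma_iz\le\delta'z\le2S^2\qquad(i=1,2).$$

Choose $F_i\in\mathcal L(\mu_i,\Sigma_i)$ by Lemma 3.2 for this $m$. In (2.7) take $R=N(m,\Gamma)$, with $\Gamma^{-1}=(1-t)\Sigma_1^{-1}+t\Sigma_2^{-1}$. This gives $D_t(F)\le D_t^N+2S+1$ for every $t$.

It remains to check that $\min(S^2/2,\,2S+1)\le4\psi(1+S)$. The ratio $\psi(1+S)/S^2$ is decreasing and exceeds $1/8$ at $S=4.5$. The function $4\psi(1+S)-2S-1$ is positive at $4.5$ and increasing thereafter. So one of our two pairs has $\operatorname{Ch}(F)\le U$.

The right inequality in (3.2) is Chernoff's bound. The left one follows from $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$, applied to the $n$-fold products of the pair just found. q.e.d.

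The Bayes procedure in (3.2) depends on $F$. The class $\mathcal L$ is not convex, so no minimax theorem is available for fixed $n$. In the limit, however, knowledge of $F$ is unnecessary.

**THEOREM 3.3.** *For fixed $k$, $\mu_i$ and $\Sigma_i$,*

$$\lim_{n\to\infty}-\frac1n\log\inf_\phi\sup_{F\in\mathcal L}e(\phi,F)=E .$$

*In particular,* (1.6) *holds.*

PROOF. By Chernoff's theorem the upper limit is at most $E$. For the converse we use a covering argument in the manner of Le Cam and Birgé.

Each class $\mathcal L(\mu,\Sigma)$ is compact in total variation. Indeed, it is tight and has uniformly bounded fourth moments, so its weak limits are log-concave with the same first two moments. Weak convergence to such a limit implies convergence in total variation ([11], Prop. 2).

Fix $\rho>e^{-E}$. For $F\in\mathcal L$, choose $t$ with $e^{-D_t(F)}<\rho$. Let $h$ be $\log(f_2/f_1)$ truncated to $[-L,L]$. By dominated convergence, for large $L$,

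$$\int e^{th}\,dF_1<\rho,\qquad\int e^{-(1-t)h}\,dF_2<\rho . \tag{3.3}$$

Since $h$ is bounded, (3.3) persists on a neighbourhood of $F$. By compactness we can partition the two classes into sets $A_1,\dots,A_M$ and $B_1,\dots,B_M$ such that (3.3) holds on each $A_a\times B_b$ with a single choice $(t_{ab},h_{ab})$.

Choose the first category if and only if there is an $a$ such that $\sum_ih_{ab}(x_i)\le0$ for all $b$. If $F_1\in A_a$, an error requires $\sum_ih_{ab}(x_i)>0$ for some $b$. If $F_2\in B_b$, it requires $\sum_ih_{ab}(x_i)\le0$ for some $a$. By (3.3) and Markov's inequality, both errors are at most $M\rho^n$. Finally let $\rho\downarrow e^{-E}$. q.e.d.

## 4. Miscellanea

We first specialize to uniform distributions. Here the numbers $\sqrt{\lambda_j}$ are the semi-axes of the second ellipsoid of concentration, in coordinates where the first is the unit ball.

**COROLLARY 4.1.** *Let $K_1,K_2\subset\mathbb R^k$ be convex bodies whose uniform distributions have covariance matrices $\Sigma_1,\Sigma_2$. Then*

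$$\frac{\operatorname{vol}(K_1\cap K_2)}{\sqrt{\operatorname{vol}K_1\cdot\operatorname{vol}K_2}}\le\prod_{j=1}^k\Big\{\cosh\big(\tfrac14\log\lambda_j\big)\Big\}^{-1/4}.$$

PROOF. Average the two cases of (2.8) at $t=1/2$, noting that $g_{1/2}(w)=\log\cosh(w/2)$. q.e.d.

The procedure of Theorem 3.3 is not of classical form, and its factor $M$ depends on $k$. The next theorem shows that neither feature can be avoided. In it, $K$ denotes universal positive constants.

**THEOREM 4.1.** *Let $\mu_1=\mu_2$ and $\Sigma_2=2\Sigma_1$. Then $E\ge k/134$, and the following hold.*

(i) *Let $h$ be a fixed measurable function of at most polynomial growth, for instance a quadratic one. Let $\phi_n$ choose the first category when $\sum_ih(x_i)\le\theta_n$, with arbitrary thresholds $\theta_n$. Then*

$$\sup_{F\in\mathcal L}e(\phi_n,F)\ge\exp\{-n(\sqrt{2k}+1)-o(n)\}.$$

(ii) *For every $n$ and $k$,*

$$\inf_\phi\sup_{F\in\mathcal L}e(\phi,F)\ge\tfrac14\exp\big\{-Kn\sqrt{k\log(2kn)}\big\}.$$

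PROOF. By (2.8), $E\ge\frac k2\log\cosh(\frac14\log2)\ge k/134$.

We may take $\mu_i=0$ and $\Sigma_1=I$. Let $F_2$ be the average of $N(v,I)$ over $v\in\{-1,1\}^k$. Its density is proportional to $\prod_je^{-x_j^2/2}\cosh x_j$, so $F_2\in\mathcal L(0,2I)$.

(i) Put $\bar h=\int h\,dF_2$, and choose $v$ with $\int h\,dN(v,I)\ge\bar h$. By Lemma 3.2 there is $F_1\in\mathcal L(0,I)$ with $\operatorname{KL}(N(v,I)\|F_1)\le\sqrt{2k}+1$.

Let $n$ be large. If $\theta_n\ge n\bar h$, the central limit theorem shows that the error under $F_2$ is at least $1/3$. If $\theta_n<n\bar h$, it shows that the event $\{\sum_i h(x_i)>\theta_n\}$ has probability at least $1/3$ under $N(v,I)^{\otimes n}$. Stein's lemma then gives the stated lower bound for its probability under $F_1^{\otimes n}$.

(ii) Put $\ell=\sqrt{2k\log(2k^2n)}$. We claim that for any $\mathbf v=(v_1,\dots,v_n)$ with $v_i\in\{-1,1\}^k$, there is $P_{\mathbf v}\in\mathcal L(0,I)$ such that

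$$\operatorname{KL}(N(v_i,I)\|P_{\mathbf v})\le K\ell\qquad(i=1,\dots,n). \tag{4.1}$$

It suffices to treat $k=2^m$. For general $k$, split the coordinates into blocks according to the binary expansion of $k$ and take a product. The square roots of the block sizes sum to at most $K\sqrt k$. We may also assume $\ell\le k/100$, since otherwise $N(0,I)$ satisfies (4.1).

Index the coordinates by $u\in\{0,1\}^m$, with addition modulo 2. The maps $x(u)\mapsto\pm(-1)^{\alpha\cdot u}x(u+\beta)$, where $\alpha,\beta\in\{0,1\}^m$, form a group of $2k^2$ orthogonal matrices. Only scalar matrices commute with all of them. Let $Q$ be the convex hull of the orbits of $v_1,\dots,v_n$, and let $P$ have density

$$(2\pi)^{-k/2}Z^{-1}\exp\{-\operatorname{dist}(x,Q)^2/2\}.$$

This law is log-concave and invariant under the group. It therefore has mean $0$ and covariance matrix $aI$ for some $a>0$.

Let $G$ be a standard normal vector. By Vitale's inequality [23],

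$$Z=\mathbb E\exp\max_{y\in Q}\big(G'y-|y|^2/2\big)\le\exp\Big(\mathbb E\max_{y\in Q}G'y\Big)\le e^{\ell}.$$

The last step holds because $Q$ has at most $2k^2n$ vertices, each of length $\sqrt k$.

Since $0\in Q$, we have $\operatorname{KL}(N(0,I)\|P)\le\log Z\le\ell$. By (2.9), $k\psi(a^{-1/2})\le2\ell\le k/50$. Thus $a$ lies between two universal positive constants, and $k(a-1)^2\le K\ell$.

Let $P_{\mathbf v}$ be the image of $P$ under $x\mapsto x/\sqrt a$. Using $\operatorname{dist}(x,Q)\le|x-v_i|$, we get

$$\operatorname{KL}(N(v_i,I)\|P_{\mathbf v})=\operatorname{KL}(N(\sqrt a\,v_i,aI)\|P)\le\log Z+\frac k2\{(\sqrt a-1)^2+\psi(a)\}\le K\ell .$$

This proves (4.1).

Now $F_2^{\otimes n}$ is the average over $\mathbf v$ of $\bigotimes_iN(v_i,I)$. Let $\bar P$ be the average of $P_{\mathbf v}^{\otimes n}$. By the joint convexity of the divergence, $\operatorname{KL}(F_2^{\otimes n}\|\bar P)\le Kn\ell$. By the Bretagnolle–Huber inequality ([22], Lemma 2.6), the two errors of any procedure under $\bar P$ and $F_2^{\otimes n}$ sum to at least $\frac12e^{-Kn\ell}$. The same is then true for some $P_{\mathbf v}^{\otimes n}$ in place of $\bar P$. q.e.d.

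*Remarks.* (i) In this example, a worst-case error of at most $e^{-\eta nk}$, with $\eta>0$ fixed and $k$ large, forces $n\ge e^{c\eta^2k}$ for a universal $c>0$. Yet by Theorem 2.1 the Bayes error of every individual pair is at most $e^{-nk/134}$ from $n=1$ onwards. This explains why (1.4) cannot be obtained from a concentration inequality for one statistic chosen independently of $F$.

(ii) Three questions are left open. The first is whether $1/8$ can be replaced by $1/4$ for indefinite $\Sigma_2-\Sigma_1$; the loss in our proof arises because (2.6) controls the expanding and the shrinking directions separately. The second is the best constant when the means are required to be equal, since the pairs in Theorem 2.2 (ii) have unequal means. The third is whether Theorem 4.1 (ii) gives the right order for $k\le n\le e^k$.
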